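# Uniqueness for Hamilton–Jacobi–Bellman Systems on Stratifiable State Constraints Is Not a Borel Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a stratified set of state constraints, the Hamilton–Jacobi–Bellman (HJB) equation can be completed by a tangential inequality on each stratum. We ask which condition on the data is necessary and sufficient for the value function to be the only continuous solution of this system. We show that no Borel condition is. We construct a one-parameter family of bilinear systems on a fixed compact polyhedron of large dimension, all with continuous value functions and Lipschitz tangential dynamics, for which the parameters of uniqueness form a non-Borel set. On a computable sequence of rational parameters, uniqueness is $\Pi^1_1$-complete. In these examples, uniqueness cannot be restored by another semi-algebraic stratification, or by local junction conditions that follow from dynamic programming and use Lipschitz test functions. For compact constraints with Lipschitz tangential dynamics, we also give an exact criterion for comparison with continuous subsolutions. It is a transfinite iteration, and no countable ordinal bounds its length.

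**Keywords.** State constraints, infinite horizon problem, stratified systems, HJB equations, chattering, coanalytic sets.

## 1 Introduction.

We study the control system
$$\dot y(t)=f(y(t),u(t)),\qquad u(t)\in\mathcal A,\qquad y(t)\in\mathcal K, \tag{1}$$
where $\mathcal K\subset\mathbb R^N$ and $\mathcal A$ are compact. Its value function is
$$v(x)=\inf\Big\{\int_0^\infty e^{-\lambda t}\ell(y(t),u(t))\,dt\ :\ (y,u)\text{ solves (1)},\ y(0)=x\Big\}.$$
The issue is to know when HJB inequalities single out $v$.

Soner [23] characterized $v$ under an inward pointing condition, and outward pointing conditions allow discontinuous value functions [10]. Other works put additional information on the boundary [6, 13]. Convex constraints are treated in [11]. Hermosilla and Zidani [12] take $\mathcal K$ to be a union of manifolds and impose one tangential inequality on each of them. To handle chattering between strata they use a controllability hypothesis, called $(H_3)$, and they stress that it is only sufficient. In the related theory of discontinuous dynamics, comparison has been proved for Hölder continuous subsolutions [7] and under controllability assumptions [4, 14]. See also [5].

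These conditions are all sufficient ones. Since [12] puts forward polytopes and semi-algebraic sets as a natural class of constraints, we ask the following.

> *At least for polyhedral constraints and polynomial data, what is the exact condition that should replace $(H_3)$? Failing that, which further junction conditions would make it unnecessary?*

We work with continuous solutions. In this class we show that the exact condition cannot be Borel (Theorem 2.1), and that local junction conditions of viscosity type do not help (Theorem 2.2). An exact criterion for comparison does exist, but it is transfinite (Theorem 2.3). To our knowledge these are the first results of this kind for a Hamilton–Jacobi equation. By contrast, uniqueness for scalar ordinary differential equations is a Borel property [1]. The recent undecidability theorems [18, 22] concern the stability of polynomial vector fields.

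The mechanism is as follows. The set $\mathcal K$ contains a segment along which the state can advance only by making excursions into other strata. Each excursion runs an infinite computation in finite time. The computation prevents the excursion from jumping over a closed subset $C_p$ of the segment, which depends on a parameter $p$. Any non-atomic measure on $C_p$ can be added to the cost as a toll that the HJB system does not detect. It turns out that uniqueness holds exactly when $C_p$ is countable.

Several ideas are borrowed.

- The simulation of machines by piecewise affine maps is due to Moore [19] and to Koiran, Cosnard and Garzon [17].
- Infinite computations in finite time appear in [2], and our transfers of mass resemble the reaction networks of [8].
- The non-Borel conclusion rests on Hurewicz's theorem on countable compact sets [15, §27]. It is modelled on the Kaufman–Solovay theorem on trigonometric sets of uniqueness [16].
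- The criterion adapts Auslander's prolongations [3] and uses a theorem of Nachbin [20].
- Points without test functions are exploited, for a different purpose, in [24].

Section 2 contains the hypotheses and the statements, and Section 3 recalls the monotonicity principles. The family of systems is built in Section 4 and its value function is studied in Section 5. The theorems are proved in Section 6.

## 2 Setting of the problem and main results.

### 2.1 Notation.

A *trajectory* is a solution of (1). A function on $\mathcal K$ is extended by $+\infty$ outside $\mathcal K$, and $\partial_P$ denotes the proximal subdifferential. For $\omega\in\{0,1\}^{\mathbb N}$ we set
$$[\omega]=63\sum_{i\ge0}\omega_i64^{-i-1}.$$
These numbers form a Cantor set $C\subset[0,1]$ of measure zero.

### 2.2 Stratified systems and hypotheses.

We fix $\lambda>0$. The functions $f$ and $\ell\ge0$ are continuous, and Lipschitz in $x\in\mathcal K$ uniformly in $u$. As in [12], we assume:

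- $(H_0)$ The sets $\{(f(x,u),\rho):u\in\mathcal A,\ \rho\ge\ell(x,u)\}$ are convex.
- $(H_1)$ $\mathcal K$ is the disjoint union of finitely many embedded smooth manifolds $\mathcal M_i$, and each $\overline{\mathcal M}_i$ is a union of these strata.
- $(H_2)$ Each map $\mathcal A_i(x)=\{u\in\mathcal A:f(x,u)\in\mathcal T_{\mathcal M_i}(x)\}$ is locally Lipschitz on $\mathcal M_i$ for the Hausdorff distance.

Let $H(x,\zeta)$ and $H_i(x,\zeta)$ be the maxima of $-\langle\zeta,f(x,u)\rangle-\ell(x,u)$ over $\mathcal A$ and $\mathcal A_i(x)$, with $\max\emptyset=-\infty$. Write $\varphi_i$ for the restriction of $\varphi$ to $\overline{\mathcal M}_i$. The system of [12] is
$$\lambda\varphi(x)+H(x,\zeta)\ge0\qquad\forall x\in\mathcal K,\ \forall\zeta\in\partial_P\varphi(x),\tag{2}$$
$$\lambda\varphi(x)+H_i(x,\zeta)\le0\qquad\forall i,\ \forall x\in\mathcal M_i,\ \forall\zeta\in\partial_P\varphi_i(x).\tag{3}$$
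A *supersolution* satisfies (2), a *subsolution* satisfies (3), and a *solution* satisfies both. We say that *comparison holds* if every continuous subsolution lies below every l.s.c. supersolution.

**Remark 2.1.** We restrict to continuous solutions because (3) ignores jumps on entering a stratum. Stratify $\mathbb R$ by $0$ and the two half-lines, and take $f=u\in[0,1]$, $\ell=1-u$, $\lambda=2$. Then $v=0$, but $\frac12e^{2x}\mathbb 1_{x<0}$ is also an l.s.c. solution. This example satisfies $(H_3)$ as formulated in the preprint of [12], so the uniqueness statement there needs a condition excluding such jumps. We do not use that statement.

Along a trajectory, put
$$g_\varphi(t)=e^{-\lambda t}\varphi(y(t))+\int_0^te^{-\lambda s}\ell(y,u)\,ds .$$

**Definition 2.1.** A function $\varphi$ *satisfies dynamic programming near* $x$ if $x$ has a neighborhood $O$ in $\mathcal K$ with two properties. First, $g_\varphi$ is nondecreasing along every trajectory in $O$. Second, from each point of $O$ there starts a trajectory along which $g_\varphi$ is constant for a positive time.

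### 2.3 Main results.

**Theorem 2.1.** *There exist a compact polyhedron $\mathcal K$, stratified by finitely many relatively open convex polytopes, a simplex $\mathcal A$, an affine cost $\ell=\ell(u)$, and dynamics*
$$f_p(x,u)=\sum_ju_j\,(B_jx+b_j+p\,b_j'),\qquad p\in[0,1],$$
*all with rational coefficients, with the following properties for every $\lambda>0$.*

*For each $p$, hypotheses $(H_0)$–$(H_2)$ hold with globally Lipschitz maps $\mathcal A_i$, and the value function $v_p$ is a continuous solution of (2)–(3). Let $U$ be the set of $p$ for which it is the only continuous solution. Then:*

1. *$U\cap C$ is a complete coanalytic set. In particular, $U$ is not Borel.*
2. *$\{k\in\mathbb N:1-64^{-k}\in U\}$ is $\Pi^1_1$-complete. In particular, it is neither decidable nor arithmetical.*
3. *For $p\in C$, comparison holds if and only if $p\in U$.*

**Theorem 2.2.** *In this family, let $p\in C\setminus U$; some of the rational numbers $1-64^{-k}$ qualify. Let $\mathcal S$ be any finite partition of $\mathcal K$ into semi-algebraic manifolds. Then there is a continuum of continuous solutions $\varphi\ne v_p$ such that, at every $x\in\mathcal K$, one of the following holds:*

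*(a) $\varphi$ satisfies dynamic programming near $x$;*

*(b) there is no Lipschitz function $\psi$ for which $\varphi-\psi$ has a local maximum or minimum at $x$ relative to the member of $\mathcal S$ containing $x$.*

To state the criterion, let $\Lambda=\max\ell/\lambda$. Consider the compact set of quadruples $(x,x',\beta,J)\in\mathcal K\times\mathcal K\times[0,1]\times\mathbb R$ with $0\le J\le\Lambda(1-\beta)$. It carries the partial product
$$(x,x',\beta,J)\cdot(x',x'',\beta',J')=(x,x'',\beta\beta',J+\beta J').$$
A trajectory on $[0,t]$, with $t\ge0$, defines the quadruple $\big(y(0),y(t),e^{-\lambda t},\int_0^te^{-\lambda s}\ell\,ds\big)$. Let $\mathcal R_0$ be the closure of the set of quadruples of trajectories that stay in a single stratum. For ordinals $\alpha>0$, set
$$\mathcal R_\alpha=\overline{\bigcup_{\alpha'<\alpha}\mathcal R_{\alpha'}\cdot\mathcal R_{\alpha'}}.$$
These closed sets increase, so they equal a fixed set $\mathcal R_\infty$ from some countable ordinal on. With $\min\emptyset=+\infty$, put
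$$\bar v_\alpha(x)=\min\{J:(x,x',0,J)\in\mathcal R_\alpha\text{ for some }x'\}.$$

**Theorem 2.3.**

1. *For every problem as in Section 2.2, the supremum of the continuous subsolutions is $\bar v_\infty$. Hence comparison holds if and only if $\bar v_\infty\le v$.*
2. *For every countable ordinal $\alpha$, the family of Theorem 2.1 contains a problem for which comparison holds but the inequality $\bar v_\alpha\le v_p$ fails.*

**Comments.** Theorem 2.1 rules out, as an exact replacement for $(H_3)$, every hypothesis that defines a Borel set of parameters. This includes all countable Boolean combinations of semi-algebraic pointing or rank conditions.

Theorem 2.2 rules out additional junction conditions of the following type. The condition at $x$ is a consequence of dynamic programming near $x$. It constrains only Lipschitz test functions that touch $\varphi$ at $x$ on a set containing the stratum of $x$, such as $\mathcal K$ or the closure of an adjacent stratum. Any such condition is true in case (a) and void in case (b), whatever Hamiltonians it uses.

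The dimension in our examples is large, and $\mathcal K$ has empty interior. We make no claim about low dimensions or Lipschitz domains.

## 3 Monotonicity along trajectories.

**Lemma 3.1.** *Under the hypotheses of Section 2.2:*

*(a) $v$ is the smallest l.s.c. supersolution, and optimal trajectories exist wherever $v$ is finite.*

*(b) A continuous $\varphi$ is a subsolution if and only if $g_\varphi$ is nondecreasing along every trajectory that stays in one stratum.*

*(c) If a continuous $\varphi$ satisfies dynamic programming near $x$, then (2) and (3) hold at $x$.*

These facts are standard. For (a), and for (2) in (c), see [12, §3 and §5.1]. The lower bound on $\lambda$ required there only controls growth, and is not needed on a compact set. In a chart of $\mathcal M_i$, the tangential dynamics is an unconstrained locally Lipschitz inclusion. So (b), and (3) in (c), are the proximal criterion for strong monotonicity [9, §4.6].

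We also use a classical fact about Dini derivatives.

**Lemma 3.2.** *Let $g$ be continuous on an interval. If every point outside a countable set has a right neighborhood on which $g$ is nondecreasing, then $g$ is nondecreasing.*

Call a trajectory *simple* if, outside a countable set of times, it lies locally in one stratum. By Lemmas 3.1 and 3.2, $g_\varphi$ is nondecreasing along simple trajectories whenever $\varphi$ is a continuous subsolution.

## 4 A family of bilinear systems.

### 4.1 A piecewise affine test.

A *stack machine* has finitely many states and finitely many stacks, each holding an element of $\{0,1\}^{\mathbb N}$. In one step it reads the top symbols and changes state. On each stack it then pops a symbol, pushes a symbol, or does nothing. The halting state is absorbing.

Two stacks emulate a tape, so we can fix a universal machine as follows. It starts with $\pi$ on its first stack, $\omega$ on its second, and zeros on the others. If $\pi=1^k0\pi'$, it halts exactly when the $k$-th oracle Turing machine halts with the oracles $(\pi',\omega)$. For $p=[\pi]\in C$, define the closed set
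$$C_p=\{[\omega]:\text{the machine never halts on }(\pi,\omega)\}\subset C .$$

**Lemma 4.1.** *There are a cube $Q=[-64,64]^d$, continuous piecewise affine maps $\Psi:Q\to Q$ and $G:Q\to[0,1]$, and an affine map $\iota:[0,1]^2\times[0,2]\to\operatorname{int}Q$, all with rational coefficients, such that*
$$G\big(\Psi^k(\iota(p,z,n))\big)=\min\{\gamma_k(p,z),\,2(1-4^kn)_+\}\qquad(k\ge0,\ 0\le n\le1).$$
*The functions $\gamma_k$ take values in $[0,1]$ and satisfy:*

*(a) $\gamma_k(p,z)=1$ if $k\ge1$ and $\operatorname{dist}(z,C)\ge64^{1-k}$;*

*(b) if $p\in C$ and $\operatorname{dist}(z,C_p)\le64^{-k}/8$, then $\gamma_k(p,z)=0$;*

*(c) if $p\in C$ and $z_0\notin C_p$, then for some $k$ we have $\gamma_k(p,\cdot)=1$ near $z_0$.*

*Proof.* The coordinates on $Q$ are $\xi$, $\delta$, a state coordinate $\eta_0$, and one coordinate $\eta_i$ for each stack. Set
$$\iota(p,z,n)=(\xi,\delta,\eta_0,\eta_1,\eta_2,\dots)=(z,n,0,p,z,0,\dots,0).$$
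The map $\Psi$ acts separately on $\xi$, on $\delta$ and on $\eta$.

It sends $\delta$ to $\min\{1,4\delta_+\}$. It sends $\xi$ to $\max\{-1,S(\xi)\}$, where $S(\xi)=64\min\{\xi,1-\xi\}$. Thus the $k$-th iterate of $z$ is $\xi_k=\max\{-1,S^k(z)\}$. The symmetry and self-similarity of $C$ give
$$\operatorname{dist}(S(\xi),C)=64\operatorname{dist}(\xi,C)\qquad(\xi\in\mathbb R).$$
Hence $\xi_k<-1/2$ implies $64^k\operatorname{dist}(z,C)>1/2$. Also, $64^{k-1}\operatorname{dist}(z,C)\ge1$ implies $\xi_k=-1$.

Code the states by $0,1/I,\dots,1$, with $0$ initial and $1$ halting. Code a stack $\omega$ by $[\omega]$. Popping a symbol $\epsilon$ is the map $\eta_i\mapsto64\eta_i-63\epsilon$, and pushing $\epsilon$ is its inverse.

Consider the finitely many disjoint boxes on which $\eta_0$ is the code of a state and each other $\eta_i$ is within $1/4$ of a symbol $\epsilon_i\in\{0,1\}$. On each box, one step of the machine defines an affine map into the cube. Extend these maps to a continuous piecewise affine self-map of the cube, using a rational triangulation in which the boxes are subcomplexes.

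Suppose that $p=[\pi]$ and $|z-[\omega]|\le64^{-k}/8$. By induction on $j\le k$, the $j$-th iterate has exactly the state of the machine run on $(\pi,\omega)$, and its stack coordinates are within $64^{j-k}/8$ of the exact codes.

Finally, set
$$\gamma=\min\big\{1,\max\{0,\,-2\xi-1,\,I\eta_0-I+1\}\big\},\qquad G=\min\{\gamma,2(1-\delta)_+\},$$
and let $\gamma_k$ be the value of $\gamma$ at the $k$-th iterate. Properties (a) and (b) follow from the above. Property (c) follows from (a) if $z_0\notin C$, and from the halting of the machine if $z_0\in C\setminus C_p$. ∎

Fix a rational triangulation $\Delta$ of $Q$, with vertex set $V$, such that $\Psi$ and $G$ are affine on its simplices. For $q\in Q$ write $\hat q=(1,q)$. Let $W$ and $W_\sigma$ be the cones generated by the vectors $\hat q$ with $q\in Q$ and $q\in\sigma$ respectively. For $w=t\hat q\in W$, put
$$|w|=t,\qquad\hat\Psi(w)=\tfrac t2\,(1,\Psi(q)),\qquad\hat G(w)=\tfrac t8\,G(q),\qquad\Gamma(w)=\sum_{k\ge0}\hat G(\hat\Psi^k(w)).$$
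The maps $\hat\Psi$ and $\hat G$ are linear on each $W_\sigma$. The function $\Gamma$ is continuous, with $0\le\Gamma\le|w|/4$ and $\Gamma=\hat G+\Gamma\circ\hat\Psi$.

### 4.2 The constraints and the dynamics.

The state is $x=(x_0,z,r,s,w,a,b,c)$. We call $r,s,c\in\mathbb R_+$, $w\in W$ and $a,b\in\mathbb R^V_+$ the *registers*. We set $|a|=\sum_qa_q$, and likewise for $b$. The *mass* is the linear form
$$m=r+s+|w|+|a|+|b|+c.$$

Let $\mathcal K=\mathcal K_0\cup\dots\cup\mathcal K_4$. On each piece $x_0=0$, $0\le z\le1$ and $m\le1$, and only the following registers may be nonzero:

- on $\mathcal K_0$: $r,s$;
- on $\mathcal K_1$: $s,w$;
- on $\mathcal K_2$: $w,a,c$, with $w\in W_\sigma$ and $\operatorname{supp}a\subset\sigma$ for some $\sigma\in\Delta$;
- on $\mathcal K_3$: $a,b,c$, with $\operatorname{supp}a\subset\sigma$ for some $\sigma\in\Delta$;
- on $\mathcal K_4$: $b,w,c$.

We identify the segment $M=\mathcal K\cap\{m=0\}$ with $[0,1]$ through $z$. Its endpoint $z=1$ is the *target* $x_*$.

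Two points lie in the same stratum when both of the following hold.

- The same inequalities are active among $0\le z\le1$, $m\le1$, $r,s,c\ge0$ and $a_q,b_q\ge0$.
- Their $w$-components lie in the same cell. The cells are the relatively open faces of $W$ when $s>0$, and the relative interiors of the cones $W_\sigma$, together with $\{0\}$, when $s=0$.

The strata are relatively open convex polytopes. Each face of $W$ is a union of cones $W_\sigma$, so $(H_1)$ holds.

Consider the following affine vector fields. Here $q$ ranges over $V$, and $e$ over the coordinate vectors of the $w$-space and their opposites.

| Field | Nonzero components | Registers allowed |
|---|---|---|
| $X_1$ | $\dot r=1$ | $r$ |
| $X_2$ | $\dot r=-1,\ \dot s=1$ | $r,s$ |
| $X_3$ | $\dot r=r,\ \dot s=-r$ | $r,s$ |
| $X_4$ | $\dot s=-1,\ \dot w=\hat\iota(p,z,2s)$ | $s,w$ |
| $X_{5,q}$ | $\dot w=-\hat q,\ \dot a_q=1$ | $w,a,c$ |
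| $X_{6,q}$ | $\dot a_q=-1,\ \dot b_q=1$ | $a,b,c$ |
| $X_{7,q}$ | $\dot b_q=-1,\ \dot w=\hat\Psi(\hat q),\ \dot c=\hat G(\hat q)$ | $b,w,c$ |
| $X_8$ | $\dot c=-1$ | $c$ |
| $X_9$ | $\dot c=-1,\ \dot z=c$ | $c$ |
| $X_{10}$ | $\dot z=-1$ | none |
| $X_{11,e}$ | $\dot w=e$ | none |
| $X_*$ | none | none |

Let $L_j$ be the total mass of the registers that are not allowed for $X_j$, except that $L_*=m+1-z$. Define
$$f_p(x,u)=\sum_ju_j\big(X_j(x)+L_j(x)\,\partial_{x_0}\big),\qquad\mathcal A=\Big\{u\ge0:\sum_ju_j\le1\Big\},\qquad\ell=1-u_* .$$
These data have the form stated in Theorem 2.1. They are affine in $u$, so $(H_0)$ holds.

On $\mathcal K$ we have $x_0=0$ and $L_j\ge0$. A tangent control can therefore use $X_j$ only where $L_j=0$, and we then say that $X_j$ is *permitted*. Along any trajectory, the control is tangent to the current stratum at almost every time, because a Lipschitz function has zero derivative almost everywhere on each level set.

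### 4.3 Trajectories.

The set $\mathcal K\setminus M$ is partitioned into six *stages*.

| Stage | Nonzero | Vanishing quantity | Fields |
|---|---|---|---|
| 0 | $r$ | | $X_1,X_2,X_3$ |
| 1 | $s$ | $r$ | $X_4$ |
| 2 | $w$ | $s+\lvert b\rvert$ | $X_{5,q}$ |
| 3 | $a$ | $\lvert w\rvert$ | $X_{6,q}$ |
| 4 | $b$ | $\lvert a\rvert$ | $X_{7,q}$ |
| 5 | $c$ | $\lvert w\rvert+\lvert a\rvert+\lvert b\rvert$ | $X_8,X_9$ |

**Lemma 4.2.** *A trajectory that is in some stage at time $t$ stays in it on some interval $[t,t+\varepsilon]$. A tangent control at a point of $\mathcal K\setminus M$ uses only the fields of its stage, apart from $X_3$ where that field vanishes. Each map $\mathcal A_i$ is globally Lipschitz.*

*Proof.* The first two claims are clear in stage 0. In the other stages, as long as the register in the second column is nonzero, no permitted field increases the quantity in the third column. The one exception is stage 1, where $\dot r\le r$, and Gronwall's lemma applies. This proves the first claim.

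In stages 1 to 4, every other nonzero permitted field strictly decreases the vanishing quantity, so a tangent control cannot use it. In stage 5, tangency excludes first the $X_{7,q}$, then the $X_{6,q}$ (as $\dot b=0$), then the $X_{5,q}$ (as $\dot a=0$). This proves the second claim.

The set of permitted fields is constant on each stratum, and only $X_3$, $X_4$ and $X_9$ depend on $x$. In stage 1, the field $X_4$ is tangent exactly when $w\in\operatorname{int}W$, because $\hat\iota\in\operatorname{int}W$. In stage 5, a tangent control can use $X_9$ exactly when $0<z<1$ and $m<1$. Hence $\mathcal A_i$ is constant except in two cases.

- If $r>0=s$, the only condition depending on $x$ is $u_2=ru_3$. When $x$ changes, we adjust $u_2$.
- On $M$, only the $w$-component of $X_4$ depends on $x$. When $x$ changes, we compensate by adding multiples of the $X_{11,e}$.

In both cases the correction is $O(|x-x'|)$. Dividing the corrected control by $\max\{1,\sum u_j\}$ gives the Lipschitz bound. ∎

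On $\mathcal K'=\mathcal K\cap\{r=0\}$, define
$$\bar c=\begin{cases}\Gamma\big(w+s\,\hat\iota(p,z,s)\big)&\text{on }\mathcal K_1,\\[2pt] c+\Gamma\big(w+\sum_qa_q\hat q\big)&\text{on }\mathcal K_2,\\[2pt] c+\sum_q(a_q+b_q)\hat G(\hat q)+\Gamma\big(w+\sum_q(a_q+b_q)\hat\Psi(\hat q)\big)&\text{on }\mathcal K_3\cup\mathcal K_4.\end{cases}$$
The formulas agree on overlaps. On $\mathcal K_2\cap\mathcal K_3$ this uses $\Gamma=\hat G+\Gamma\circ\hat\Psi$ and linearity on $W_\sigma$. So $\bar c$ is continuous, and so are
$$\tau=7s+6|w|+5|a|+4|b|+\bar c,\qquad Z=\min\{1,z+\bar c^{\,2}/2\}.$$

**Lemma 4.3.**

*(a) A trajectory starting in $\mathcal K'$ stays there until it meets $M$. During that time, $z$ and $t+\tau$ are nondecreasing, while $Z$ and $m$ are nonincreasing.*

*(b) For $x\in\mathcal K'$ and $z'\in[z,Z(x)]$, a simple trajectory from $x$ first meets $M$ at the point $z'$ and at the time $\tau(x)$.*

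*Proof.* (a) The first assertion follows from Lemma 4.2, since $\mathcal K'$ is closed. In stages 1 to 4, the fields of the stage preserve $z$ and $\bar c$. For stage 1, note that
$$\partial_s\big(s\,\hat\iota(p,z,s)\big)=\hat\iota(p,z,2s).$$
In stage 5 we have $\bar c=c$, $\dot z=cu_9$ and $(z+c^2/2)^{\textstyle\cdot}=-cu_8$. In stages 1 to 5, each field of the stage decreases $\tau$ at unit rate and does not increase $m$. Lemmas 4.2 and 3.2 now give (a).

(b) In each stage, use a constant control with $\sum u_j=1$ until the register in the second column is empty. In stage 2, write $w=\sum_{q\in\sigma\cap V}t_q\hat q$ with $t_q\ge0$ and $\operatorname{supp}a\subset\sigma$, and take $u_{5,q}=t_q/|w|$. In stages 3 and 4, take controls proportional to the initial values of $a$ and $b$.

These arcs stay in $\mathcal K$, and each changes stratum finitely many times. Indeed, the open arc of stage 1 lies in one stratum, and the others are segments. Each full round of stages 2, 3, 4 halves $|w|+|a|+|b|$. So at time $\tau(x)-\bar c(x)$, all registers vanish except $c=\bar c(x)$. A constant convex combination of $X_8$ and $X_9$ then leads to $z'$ in time $\bar c(x)$. ∎

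An *excursion* is a piece of trajectory with endpoints in $M$ and no other point in $M$. Let $x(z,n)$ be the point whose only nonzero register is $s=n$. By Lemma 4.1,
$$\bar c(z,n):=\bar c(x(z,n))=\frac n8\sum_{k\ge0}2^{-k}\min\{\gamma_k(p,z),2(1-4^kn)_+\}.\tag{4}$$
Put $D(z,n)=\bar c(z,n)^2/2$ and $\theta(z,n)=9n+\bar c(z,n)\le10n$.

**Lemma 4.4.** *For each excursion from $z$, there is $n\in(0,1]$ such that the excursion lasts at least $\theta(z,n)$ and ends in $[z,z+D(z,n)]$. Conversely, every point of $[z,z+D(z,n)]\cap[0,1]$ is the end of a simple excursion from $z$ of duration $\theta(z,n)$.*

*Proof.* By Lemma 4.3(a), the mass cannot grow in $\mathcal K'\setminus M$, so an excursion begins in stage 0. In that stage $z$ is constant, $(r+s)^{\textstyle\cdot}=u_1\ge0$ and $\dot s\le u_2$. The excursion therefore enters $\mathcal K'$ at some point $x(z,n)$, after a time at least $2n$. Using $X_1$ and then $X_2$ takes exactly the time $2n$. We conclude by Lemma 4.3. ∎

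We also record that $\dot z\le c\le m$ and $\dot m\le1$ along every trajectory. Hence
$$z(t)-z(0)\le t^2/2\qquad\text{whenever }y(0)\in M.\tag{5}$$

## 5 Properties of the value function.

Let $T(x)$ be the minimum time needed to reach $x_*$, and let $T_0=T|_M$. The cost equals $1$ away from $x_*$ and can be kept at $0$ there. Therefore
$$v_p=(1-e^{-\lambda T})/\lambda .$$
More generally, let $\varphi=(1-e^{-\lambda\Theta})/\lambda$. As long as $\ell=1$, we have
$$g_\varphi(t)=\big(1-e^{-\lambda(t+\Theta(y(t)))}\big)/\lambda ,\tag{6}$$
so $g_\varphi$ and $t+\Theta(y(t))$ have the same monotonicity.

### 5.1 Size of the excursions.

**Lemma 5.1.** *Let $\kappa=2^{-21}$.*

*(a) If $0<\delta\le\operatorname{dist}(z,C)$, an excursion of duration at most $2\delta^{1/3}$ leads from $z$ to $z+\kappa\delta$.*

*(b) If $p\in C$, then $D(z,n)\le\operatorname{dist}(z,C_p)/4$ for all $z$ and $n$.*

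*(c) If $p\in C$ and $z_0\notin C_p$, there are $L>0$ and a neighborhood of $z_0$ in which any two points $z<z'$ are joined by a simple excursion of duration at most $L\sqrt{z'-z}$.*

*Proof.* By (4),
$$D(z,n)\ge4^{-k}n^2/128\qquad\text{if }\gamma_k(p,z)=1\text{ and }n\le4^{-k}/2.$$
For (a), choose $k$ with $64^{1-k}\le\delta<64^{2-k}$, take $n=4^{-k}/2$, and use Lemma 4.1(a). For (c), take $k$ from Lemma 4.1(c) and $n=2^{k+4}\sqrt{z'-z}$.

For (b), suppose that the sum (4) is not zero, and let $k$ be the index of its first nonzero term. Then $n<4^{-k}$, and $\operatorname{dist}(z,C_p)>64^{-k}/8$ by Lemma 4.1(b). So $\bar c(z,n)\le8^{-k}/4$ and $D(z,n)\le64^{-k}/32$, which proves (b). ∎

**Corollary 5.1.** *Let $p\in C$ and $z_0\in C_p$. Every trajectory from a point $z\le z_0$ of $M$ to $x_*$ passes through the point $z_0$ of $M$.*

*Proof.* Consider the last time before arrival, or at arrival, at which the trajectory is in $M$ with $z\le z_0$. If $z<z_0$ at that time, an excursion starts there. By Lemma 5.1(b) it ends to the left of $z_0$, which is a contradiction. ∎

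### 5.2 Continuity.

**Proposition 5.1.** *For every $p\in[0,1]$, the function $T_0$ is finite and continuous.*

*Proof.* Let $(z_1,z_2)$ be an interval of length $l$ disjoint from $C$. Consider the points
$$z_1+\tfrac l2(1+\kappa)^{-j}\qquad\text{and}\qquad z_2-\tfrac l2(1-\kappa)^j,\qquad j\ge0.$$
By Lemma 5.1(a), each of them is joined to the next one on its right by an excursion. The total duration is at most $L_0l^{1/3}$, where $L_0$ is an absolute constant.

Given $z<z'$, do this in each component of $(z,z')\setminus C$, and concatenate all the excursions in their natural order. The total duration is at most
$$\varpi(z'-z):=L_0\sum_{k\ge0}2^k\min\{64^{-k},z'-z\}^{1/3}.$$
This is finite and tends to $0$ with $z'-z$, by dominated convergence.

The concatenation is a trajectory. Indeed, the registers vanish at the ends of each excursion. The increments of the $z$-coordinate account for its whole variation, because $C$ is a null set, so this coordinate is absolutely continuous.

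In the opposite direction, $X_{10}$ leads from $z'$ to $z$ in time $z'-z$. Together with $T_0(1)=0$, this proves the claim. ∎

Call a continuous function $\Theta:[0,1]\to\mathbb R$ *compatible* if
$$\Theta(z)\le\theta(z,n)+\Theta(z')\qquad\forall n\in[0,1],\ \forall z'\in[z,z+D(z,n)]\cap[0,1].$$
We extend such a function to $\mathcal K$. On $\mathcal K'$, set
$$E\Theta(x)=\tau(x)+\min_{[z,Z(x)]}\Theta .\tag{7}$$
Next, put
$$\Theta^\flat(z,n)=E\Theta(x(z,n)),\qquad\Theta^\sharp(z,n)=\min_{n\le n'\le1}\{2n'-n+\Theta^\flat(z,n')\}.$$
In stage 0, with $n=r+s$, set
$$E\Theta(x)=\min\big\{r+\Theta^\flat(z,n),\ \log(n/r)+\Theta^\sharp(z,n)\big\}.\tag{8}$$

**Lemma 5.2.** *If $\Theta$ is compatible, then $E\Theta$ is continuous on $\mathcal K$ and equals $\Theta$ on $M$. The function $t+E\Theta(y(t))$ is nondecreasing along trajectories in $\mathcal K\setminus M$. From every point, it is constant along some simple trajectory that leads to $M$.*

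*Proof.* On $\mathcal K'$, all claims follow from Lemma 4.3.

We check continuity in $\mathcal K_0$. If $r\to0$ and $n$ has a positive limit, the second term in (8) tends to $+\infty$, and the first tends to the value given by (7). If $n\to0$, we use compatibility, which says that $\Theta^\sharp(z,0)=\Theta^\flat(z,0)=\Theta(z)$. Since $\log(n/r)\ge0$, continuity at $M$ follows.

Now consider a trajectory in stage 0. While $s>0$, the quantity $n$ is constant, $\dot r\ge-1$ and $(\log r)^{\textstyle\cdot}\le1$. So neither term in (8) decreases faster than at unit rate. When $s=0$, we have $E\Theta=\Theta^\sharp(z,n)$. Moreover $0\le\dot n\le1$, and
$$\Theta^\sharp(z,n_1)\le n_2-n_1+\Theta^\sharp(z,n_2)\qquad(n_1\le n_2).$$
Thus $t+E\Theta$ is nondecreasing on the closed set of times where $s=0$, and on each complementary interval. By continuity it is nondecreasing throughout.

The first term in (8) is realized by using $X_2$. The second is realized by using $X_3$ until $s=0$, then $X_1$ until $r=n'$, then $X_2$. In both cases we finish with Lemma 4.3(b). ∎

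The function $T_0$ is compatible by Lemma 4.4, and Lemma 5.2 then gives $T=ET_0$. Hence **$v_p$ is continuous for every $p$**. It satisfies dynamic programming near every point, so it solves (2)–(3). Since $T$ decreases strictly along an optimal trajectory, such a trajectory is injective until it reaches $x_*$.

### 5.3 Vertical slopes.

**Proposition 5.2.** *Let $p\in C$ and $z_0\in C_p\cap(0,1)$. Then*
$$T_0(z)-T_0(z_0)\ge\sqrt{2(z_0-z)}\qquad\text{for all }z<z_0,$$
*and there are points $z_k>z_0$ converging to $z_0$ such that*
$$T_0(z_0)-T_0(z_k)\ge\sqrt{2(z_k-z_0)}.$$

*Proof.* The first inequality follows from Corollary 5.1 and (5).

For the second, take an optimal trajectory from $z_0$. It cannot begin with an excursion, since by Lemma 5.1(b) that excursion would return to $z_0$. So it lies in $M$ at some times $t_k\downarrow0$, at points $z_k$. Injectivity and Corollary 5.1 force $z_k>z_0$. Finally $T_0(z_0)-T_0(z_k)=t_k$, and (5) applies. ∎

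## 6 Proof of the main results.

### 6.1 Countable sets give uniqueness.

**Proposition 6.1.** *If $p\in C$ and $C_p$ is countable, then comparison holds and $p\in U$.*

*Proof.* By Lemma 3.1(a), it suffices to show that every continuous subsolution $\varphi$ satisfies $\varphi\le v_p$.

Constant trajectories give $\varphi\le1/\lambda$ and $\varphi(x_*)\le0$. Fix $R>\max T$ and set
$$\Theta=\min\{R,-\lambda^{-1}\log(1-\lambda\varphi)\},\qquad\Theta_0=\Theta|_M .$$
The function $\Theta$ is real-valued and continuous. Since $\ell\le1$, formula (6) shows that $t+\Theta(y(t))$ is nondecreasing along simple trajectories. Consequently:

- $\Theta_0$ is compatible and $\Theta_0(1)\le0$;
- $\Theta\le E\Theta_0$, by Lemma 5.2;
- $\Theta_0(z')\le z'-z+\Theta_0(z)$ for $z<z'$, by using $X_{10}$.

The operator $E$ preserves order. So it is enough to prove $\Theta_0\le T_0$, because then $\Theta\le T<R$, that is, $\varphi\le v_p$.

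Take an optimal trajectory from a point of $M$, up to its arrival at $x_*$. Let $F$ be the closed set of times at which it lies in $M$. Define $g(t)=t+\Theta_0(z(t))$ on $F$, and interpolate affinely on the complementary intervals. Then $g$ is continuous. It is nondecreasing on each complementary interval, by Lemma 4.4 and compatibility.

Let $t_0\in F$ with $z(t_0)\notin C_p$. Take $t<t'$ in $F$, both near $t_0$, and let $\varepsilon=\operatorname{meas}([t,t']\setminus F)$. We have $|\dot z|\le1$, and $\dot z\le0$ almost everywhere on $F$. Applying (5) to each excursion gives
$$-(t'-t)\le z(t')-z(t)\le\varepsilon^2/2 .$$
If $z(t')>z(t)$, Lemma 5.1(c) gives $\Theta_0(z(t))\le L\varepsilon+\Theta_0(z(t'))$. Otherwise $\Theta_0(z(t))\le t'-t+\Theta_0(z(t'))$. In both cases $g(t)\le g(t')+L\varepsilon$. It follows that
$$t\longmapsto g(t)+L\operatorname{meas}([0,t]\setminus F)$$
is nondecreasing near $t_0$.

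Near $t_0$, then, $g$ is a nondecreasing function minus a Lipschitz function whose derivative vanishes almost everywhere on $F$. So $\dot g\ge0$ almost everywhere on $F$, as well as off $F$, and each increment of $g$ is at least the integral of $\dot g$. Hence $g$ is nondecreasing near $t_0$.

The trajectory is injective, so only countably many $t_0\in F$ have $z(t_0)\in C_p$. By Lemma 3.2, $g$ is nondecreasing. Comparing its two end values gives $\Theta_0\le T_0$. ∎

### 6.2 Uncountable sets carry tolls.

**Proposition 6.2.** *If $p\in C$ and $C_p$ is uncountable, then the conclusion of Theorem 2.2 holds. In particular, $p\notin U$ and comparison fails.*

*Proof.* The partition $\mathcal S$ cuts $M$ into finitely many intervals and points. So all but finitely many points of $M$ have a neighborhood in $M$ contained in one member of $\mathcal S$.

Choose a Cantor set in $C_p\cap(0,1)$ that avoids the exceptional points. Let $\mu\ne0$ be a finite non-atomic positive measure carried by it, and put $h(z)=\mu([z,1])$.

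By Lemma 5.1(b), the continuous function $h$ is constant on every interval $[z,z+D(z,n)]\cap[0,1]$. Hence $T_0+h$ is compatible. Define the continuous functions
$$\Theta_\mu=E(T_0+h),\qquad\varphi_\mu=(1-e^{-\lambda\Theta_\mu})/\lambda .$$
Since $\Theta_\mu(0)=T_0(0)+\mu([0,1])$, the multiples of $\mu$ give a continuum of functions different from $v_p$. We examine three kinds of points $x$.

*Case 1: $x\notin M$.* Alternative (a) follows from Lemma 5.2 and (6).

*Case 2: $x\in M\setminus\operatorname{supp}\mu$.* We claim that $\Theta_\mu=T+h(z)$ near $x$. In $\mathcal K'$ this follows from (7), because $[z,Z]$ shrinks to a point as the state tends to $x$. In stage 0 it follows from (8), because $h$ is constant on the intervals $[z,z+D(z,n)]\cap[0,1]$. So $\Theta_\mu-T$ is constant near $x$, and this constant is zero if $x=x_*$. Alternative (a) follows.

*Case 3: $x=z_0\in\operatorname{supp}\mu$.* Since $h$ is nonincreasing, $T_0+h$ satisfies both inequalities of Proposition 5.2. The first prevents any Lipschitz function from touching $\varphi_\mu|_M$ from above at $z_0$. The second prevents touching from below. This gives alternative (b).

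In Cases 1 and 2, inequalities (2) and (3) hold by Lemma 3.1(c). In Case 3, the subdifferentials in (2) and (3) are empty. So $\varphi_\mu$ is a solution. ∎

### 6.3 Proof of Theorems 2.1 and 2.2.

The properties of the data and of $v_p$ were established in Sections 4 and 5. Propositions 6.1 and 6.2 give
$$U\cap C=\{p\in C:C_p\text{ is countable}\}.\tag{9}$$
They also give Theorem 2.1(3) and Theorem 2.2.

A closed set is uncountable exactly when it contains the branches of a perfect tree. For $C_{[\pi]}$, this is an effectively analytic condition on $\pi$. So the set in (9) is coanalytic. Since $1-64^{-k}=[1^k0^\infty]$, the set in Theorem 2.1(2) is $\Pi^1_1$.

For completeness we use the classical reduction from well-foundedness. Given a tree $\mathcal T$ on $\mathbb N$, let $P(\mathcal T)$ be the set of $\omega\in\{0,1\}^{\mathbb N}$ such that every initial word of $\omega$ of the form
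$$0^{n_1}1\epsilon_1\,0^{n_2}1\epsilon_2\cdots0^{n_j}1\epsilon_j,\qquad\epsilon_i\in\{0,1\},\ j\ge1,$$
has $(n_1,\dots,n_j)\in\mathcal T$. If $\mathcal T$ has an infinite branch, the free symbols $\epsilon_i$ make $P(\mathcal T)$ uncountable. Otherwise every element of $P(\mathcal T)$ is eventually zero, so $P(\mathcal T)$ is countable.

There is an oracle machine, of index $k_0$ say, which is given the characteristic sequence $\pi'$ of $\mathcal T$ and the sequence $\omega$, and halts exactly when $\omega\notin P(\mathcal T)$. By (9), the continuous map $\mathcal T\mapsto[1^{k_0}0\pi']$ reduces the set of well-founded trees to $U\cap C$. The set of well-founded trees is complete coanalytic [15, §27]. This proves Theorem 2.1(1).

By Kleene's normal form, every $\Pi^1_1$ subset of $\mathbb N$ equals $\{j:\mathcal T_j\text{ is well-founded}\}$ for a uniformly computable sequence of trees [21, Ch. 16]. From $j$ one computes an index $k(j)$ of a machine that ignores $\pi'$ and halts exactly when $\omega\notin P(\mathcal T_j)$. Then $\mathcal T_j$ is well-founded if and only if $1-64^{-k(j)}\in U$. This proves Theorem 2.1(2). ∎

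### 6.4 Proof of Theorem 2.3.

*Part 1.* Let $\varphi$ be a continuous subsolution. The quadruples satisfying
$$\varphi(x)\le J+\beta\varphi(x')\tag{10}$$
form a closed set that is stable under products. This set contains $\mathcal R_0$ by Lemma 3.1(b), so it contains $\mathcal R_\infty$. Thus $\varphi\le\bar v_\infty$.

For the converse, note that $0$ is a subsolution. Take $\bar x\in\mathcal K$ and $0\le\bar\rho<\bar v_\infty(\bar x)$. By compactness of $\mathcal R_\infty$, there is $B\ge\max\{\Lambda,\bar\rho\}$ such that
$$\bar\rho<J+\beta B\qquad\text{for all }(\bar x,x',\beta,J)\in\mathcal R_\infty.\tag{11}$$
On $Y=\mathcal K\times[0,B]$, write $(x',\rho')\preceq(x,\rho)$ if $\rho\ge J+\beta\rho'$ for some $(x,x',\beta,J)\in\mathcal R_\infty$. This is a closed preorder.

Nachbin's theorem [20, Ch. I] states the following. In a compact Hausdorff space with a closed preorder, take a closed decreasing set and a closed increasing set that are disjoint. Then some continuous nondecreasing function with values in $[0,1]$ equals $0$ on the first set and $1$ on the second.

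Apply it to the points below $(\bar x,\bar\rho)$ and the points above some point of $\mathcal K\times\{B\}$. These two sets are disjoint by (11). We obtain a function $\Phi$ with $\Phi(\bar x,\bar\rho)=0$ and $\Phi(\cdot,B)=1$. It is nondecreasing in $\rho$, because $(x,x,1,0)\in\mathcal R_0$.

For $0<\nu<1$, let $\varphi^\nu(x)=\min\{\rho:\Phi(x,\rho)\ge\nu\}$. If $(x,x',\beta,J)\in\mathcal R_\infty$, then $J+\beta\varphi^\nu(x')\le B$ and
$$(x',\varphi^\nu(x'))\preceq\big(x,\,J+\beta\varphi^\nu(x')\big).$$
So $\varphi^\nu$ satisfies (10) on $\mathcal R_\infty$. The same is then true of the average
$$\varphi(x)=\int_0^1\varphi^\nu(x)\,d\nu=\int_0^B\big(1-\Phi(x,\rho)\big)\,d\rho .$$
This function is continuous, so it is a subsolution by Lemma 3.1(b). Also $\varphi(\bar x)\ge\bar\rho$. This proves the formula for the supremum, and the criterion follows from Lemma 3.1(a).

*Part 2.* Fix a countable ordinal $\alpha$, and let $U_\alpha$ be the set of $p\in C$ for which $\bar v_\alpha\le v_p$. By Part 1 and Theorem 2.1(3), $U_\alpha\subset U\cap C$. It suffices to show that $U_\alpha$ is Borel, since the inclusion is then strict.

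Consider the trajectories of duration at most $k$ that stay in a fixed compact subset of a stratum. By compactness of trajectories, their quadruples form a compact set that depends upper semicontinuously on $p$. Hence $p\mapsto\mathcal R_0$ is a Borel map into the space of compact sets. The operation $\mathcal R\mapsto\mathcal R\cdot\mathcal R$ is upper semicontinuous, and taking the closure of a countable union is Borel. By induction, $p\mapsto\mathcal R_\alpha$ is Borel.

It follows that $\bar v_\alpha(x)$ is Borel in $p$ for each $x$. So is $v_p(x)$, which is l.s.c. in $p$. Finally, $\bar v_\alpha$ is l.s.c. in $x$ and $v_p$ is continuous, so the inequality $\bar v_\alpha\le v_p$ can be tested on a countable dense subset of $\mathcal K$. Thus $U_\alpha$ is Borel. ∎
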